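\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\m}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Poisson Flows, Synchronization and Chaos for Stochastic Gradient Descent with Non-Smooth Losses}
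\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study runs of stochastic gradient descent that share their data when the loss has kinks, as it does for ReLU networks. At distances of the order of the learning rate, the multi-point motion converges to a flow driven by Poisson hyperplanes. Near a strongly convex minimum of the risk, the runs synchronize if the mean of the almost-everywhere Hessians is positive definite. They are chaotic, at every small learning rate, if it has a negative eigenvalue. The stochastic modified flow does not determine which case occurs. With weight decay, shallow ReLU networks with a smooth convex loss always belong to the first case, and deep ones with the hinge or absolute loss to the second. Finally, we show that label noise makes the neurons of an infinitely wide ReLU network with planar inputs coalesce, and we identify the law of the clusters.
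\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is a random dynamical system: one stream of data moves all initializations at once. A basic question about this system is whether it forgets the initialization. Gess, Kassing and Konarovskyi~\cite{GKK} pointed out that the question concerns the joint law of several runs, which the stochastic modified equations of~\cite{LTE} do not describe. They proposed stochastic modified flows as a universal model in which to study it. Their approximation theorem requires smooth losses, and so excludes ReLU networks. We show that this restriction is essential, find the limiting flow for losses with kinks, and give a criterion for synchronization near a minimum.

Let $\theta_0,\theta_1,\dots$ be independent samples from a distribution $\m$ on $\Theta$. Let $\tilde R(z,\theta)$, $z\in\R^d$, be a loss and $R=\E_\m\tilde R$ the risk. We write $g(z,\theta)$ for the gradient of $\tilde R(\cdot,\theta)$, with a fixed convention at the kinks. SGD with learning rate $\eta$ is
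\begin{equation}\label{eq:sgd}
Z_{n+1}(z)=Z_n(z)-\eta g(Z_n(z),\theta_n),\qquad Z_0(z)=z.
\end{equation}
The runs from $z$ and $z'$ \emph{synchronize} if
\begin{equation}\label{eq:sync}
|Z_n(z)-Z_n(z')|\to0\quad\text{in probability as }n\to\infty.
\end{equation}
The stochastic modified flow (SMF) of~\cite{GKK} is
\[
dX_t=-\nabla\Big(R+\frac\eta4|\nabla R|^2\Big)(X_t)\,dt+\sqrt\eta\int_\Theta G(X_t,\theta)\,W(d\theta,dt),
\]
where $G=g-\nabla R$ and $W$ is a cylindrical Wiener process. It depends on the problem only through $R$ and the kernel $\E_\m[G(z,\theta)\otimes G(z',\theta)]$.

Throughout, the data have a continuous distribution. Averaging then smooths out the kinks, and there are two Hessians. One is $\nabla^2R(z)$. The other is
\[
A(z):=\E_\m\big[\nabla^2\tilde R(z,\theta)\big],
\]
where the sample Hessian exists for almost every $\theta$. We call $A$ the \emph{pointwise Hessian}. It is the matrix that automatic differentiation estimates, and it omits the curvature carried by the kinks. We now describe our three contributions.

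\textbf{(1) The limit of the multi-point motion:} Two runs at distance $r$ are separated by a kink of the current sample with probability of order $r$. When this happens, their difference jumps by order $\eta$. For $r$ of order $\eta$, only finitely many such events occur in $1/\eta$ steps, and each changes the difference by an amount comparable to its size. No central limit theorem applies on this scale.

\begin{theorem}[see Theorem~\ref{thm:poisson}]
Let the loss be piecewise smooth, and let $z_t$, $t\le T$, be a trajectory of the gradient flow of $R$ through regular points. As $\eta\to0$, the processes
\[
\eta^{-1}\big(Z_{\lfloor t/\eta\rfloor}(z_0+\eta y)-Z_{\lfloor t/\eta\rfloor}(z_0)\big)
\]
converge in law, jointly for finitely many $y$, to the solutions of
\begin{equation}\label{eq:flow}
dY_t=-A(z_t)Y_t\,dt-\int v\,\big(\one_{\{s+u\cdot Y_{t-}>0\}}-\one_{\{s>0\}}\big)\,N(dt,ds,du,dv),\quad Y_0=y.
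\end{equation}
Here $N$ is a Poisson random measure, the same for all $y$, with an explicit intensity $dt\,ds\,\nu_{z_t}(du,dv)$.
\end{theorem}

We call \eqref{eq:flow} the \emph{Poisson flow}. Each atom of $N$ cuts the space along a hyperplane and translates one side.

\textbf{(2) Synchronization and chaos:} For a smooth loss and small $\eta$, runs near a strongly convex minimum contract towards each other. With kinks, the outcome is decided by $A$.

\begin{theorem}[see Theorem~\ref{thm:main} and Corollary~\ref{cor:local}]\label{thm:intro}
Let $R$ be strongly convex on a ball $D$ around its minimizer $z^*$, and suppose that SGD does not leave $D$. Let $\lambda$ be the smallest eigenvalue of $A(z^*)$. For all small $\eta$, with constants independent of $\eta$, the following hold.
\begin{enumerate}
\item[(i)] If $\lambda>0$, then $\E|Z_n(z)-Z_n(z')|\le Ce^{-c\eta n}|z-z'|$ for all $n$ and $z,z'\in D$.
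\item[(ii)] If $\lambda<0$, then a ball of initializations of radius $\varrho\le\eta$ is spread over distances of order $\eta$ within $2(|\lambda|\eta)^{-1}\log(\eta/\varrho)$ steps, and it remains so. This holds during the first $e^{c/\eta}$ steps. Under a non-degeneracy condition on the noise it holds for all times, and \eqref{eq:sync} fails for every $z$ and almost every $z'$.
\end{enumerate}
If SGD can leave $D$, the same alternative describes runs started near $z^*$ for $e^{c/\eta}$ steps.
\end{theorem}

The Poisson flow obeys the same alternative (Corollary~\ref{cor:flow}). The next result gives the sign of $\lambda$ for two large classes of networks, whatever the data. It also shows that no model built from finitely many moments of the noise can replace the Poisson flow.

\begin{theorem}[see Corollaries~\ref{cor:nets} and~\ref{cor:blind}]
Consider a fully connected ReLU network with weight decay, at an admissible, strongly convex local minimum of the risk.
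\begin{enumerate}
\item[(i)] With one hidden layer and a smooth convex loss, $\lambda>0$.
\item[(ii)] With two or more hidden layers and the hinge, absolute or quantile loss, $\lambda<0$.
\end{enumerate}
Moreover, for every $k\ge2$ there are two losses with the same strongly convex risk and the same multi-point moments of $G$ up to order $k$, such that SGD synchronizes for one and not for the other at every small learning rate. In particular, they have the same SMF.
\end{theorem}

\textbf{(3) Overparameterized limits:} As in~\cite{GKK}, the neurons of a wide shallow network also form a multi-point motion. At a minimizer with continuously distributed neurons, nothing holds neighboring neurons at their distance, so the effect of the kinks accumulates. We treat an infinitely wide ReLU network with inputs on the unit circle and both layers trained. It starts at a global minimizer, where the mean-field gradient flow stays forever. The neuron with initial direction $\varphi$ has outer weight $c(\varphi)$, and its direction after $n$ steps is $\varphi_n(\varphi)$.

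\begin{theorem}[see Theorem~\ref{thm:wide}]
Let the labels carry noise of variance $\sigma^2>0$. Let $\eta^{-1}\ll n\ll\eta^{-5/4}$, $\ell=\eta^2n$ and $\kappa=\sigma^2c(\bar\varphi)^2/\pi>0$. Then
\[
y\mapsto\ell^{-1}\big(\varphi_n(\bar\varphi+\ell y)-\varphi_n(\bar\varphi)\big),\qquad y\ge0,
\]
converges in finite-dimensional distributions to a compound Poisson process with rate $2/\kappa$ and exponential jumps of mean $\kappa/2$.
\end{theorem}

The limit is a step function. Thus, without weight decay or small initialization, a continuum of neurons condenses into about $2/(\kappa\eta^2n)$ clusters per unit angle.

\medskip
{\bf Overview of related work.} Diffusion approximations of a single run were developed in~\cite{LTE}, and of several runs in~\cite{GKK}. For synchronization of stochastic flows see~\cite{FGS}. Contraction of coupled SGD runs is known for smooth strongly convex problems~\cite{DDB}. Li, Lou, Richter and Wu~\cite{LLRW} prove it when $R$ is strongly convex and $g$ is Lipschitz as a map into $L^p(\m)$ for some $p>1$. In the presence of kinks, $g$ is Lipschitz only into $L^1(\m)$. Theorem~\ref{thm:intro} shows that both outcomes occur at this endpoint.

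It is known that sample Hessians of ReLU networks miss the curvature on the activation boundaries. Two recent papers draw dynamical consequences from this and are the closest to ours. Li, Zhou and Yan~\cite{LZY} study its effect on the sensitivity of deterministic training. Zhao et al.~\cite{Zhao} study nearly identical ReLU units. They show that SGD and gradient flow can behave differently because the gates of the units rarely disagree, and they consider the averaged fixed-input linearization, which is our $A$. We are not aware of an earlier limit theorem of the form \eqref{eq:flow}, of a general criterion for synchronization with kinks, or of a proof of sensitive dependence at strongly convex minima for arbitrarily small learning rates. The experiments in~\cite{SLC} indicate that ReLU makes training less reproducible than smooth activations do.

Merging of neurons has been derived from attraction to invariant sets~\cite{Chen}, and from weight decay combined with independent Langevin noise~\cite{SKM,LJM}. Label noise also produces a drift towards flat minima~\cite{BGVV,LWA}. That drift needs of order $\eta^{-2}$ steps, whereas the coalescence above begins after order $\eta^{-1}$ steps. Its limit is the flow of Feller diffusions~\cite{BLG,DL}.

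Our proofs adapt several existing ideas. These are concave distances as used by Eberle~\cite{Eb}, the balance between expansion and cutting in growth lemmas for billiards~\cite{Ch}, and the multilinear and quasi-homogeneous structure of ReLU networks~\cite{LvB,Kunin}.

\medskip
{\bf Organization of the paper.} Section~\ref{sec:flow} introduces the class of losses and proves convergence to the Poisson flow. Section~\ref{sec:sync} contains the main result, Theorem~\ref{thm:main}, and its consequences for networks and for the SMF. Section~\ref{sec:wide} treats the infinitely wide network.

\section{Piecewise smooth losses and Poisson flows}\label{sec:flow}

We write $\F_n=\sigma(\theta_0,\dots,\theta_{n-1})$, and $U(z,r)$ for the open ball with center $z$ and radius $r$. The positive constants $c,C$ may change from line to line. They never depend on $\eta$ or $n$.

\subsection{Losses with kinks}

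The following assumption says that a given point is unlikely to be close to a kink. It is the only regularity needed for Theorem~\ref{thm:main}.

\begin{assumption}\label{ass}
The set $D\subset\R^d$ is compact. On a neighborhood of $D$, each $\tilde R(\cdot,\theta)$ is $L$-Lipschitz, and $g$ is measurable with $|g|\le L$. There is a measurable $\rho:D\times\Theta\to[0,\infty)$ with
\[
\m\{\theta:\rho(z,\theta)\le r\}\le Lr,\qquad z\in D,\ r\ge0,
\]
such that on $U(z,\rho(z,\theta))$ the function $\tilde R(\cdot,\theta)$ is $C^3$, has gradient $g(\cdot,\theta)$, and has second and third derivatives bounded by $L$.
\end{assumption}

Put $B(z,\theta)=\nabla^2\tilde R(z,\theta)$ if $\rho(z,\theta)>0$, and $B(z,\theta)=0$ otherwise. Then $A=\E_\m B$, and $\nabla R=\E_\m g$ by dominated convergence. For $z,z'\in D$ and $\Delta=z'-z$,
\begin{equation}\label{eq:taylor}
|g(z',\theta)-g(z,\theta)-B(z,\theta)\Delta|\le L|\Delta|^2\qquad\text{if }|\Delta|<\rho(z,\theta).
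\end{equation}
Splitting according to whether $|\Delta|<\rho(z,\theta)$ gives
\begin{equation}\label{eq:L1}
\E_\m|g(z')-g(z)|+\E_\m|g(z')-g(z)|^2+\E_\m\|B(z')-B(z)\|\le C|\Delta|.
\end{equation}
In particular, $\nabla R$ and $A$ are Lipschitz on $D$.

\begin{definition}\label{def:ps}
Let $\theta=(x,\omega)$, where $x$ is Euclidean and $\m=p(x,\omega)\,dx\,\varpi(d\omega)$. Here $\varpi$ is a finite measure, and $p$ is bounded, continuous in $x$, and zero for $x$ outside a compact set, to which we restrict $x$. The loss is \emph{piecewise smooth} if it is continuous in $z$ and
\[
\tilde R(z,\theta)=R_I(z,\theta),\quad g(z,\theta)=\nabla_zR_I(z,\theta)\qquad\text{for }I=\{j:h_j(z,x)>0\},
\]
where
\begin{itemize}
\item $h_j(z,x)=\mathbf n_j(z)\cdot x+\beta_j(z)$ are finitely many functions with smooth coefficients;
\item each $R_I$ and its $z$-derivatives up to order three are continuous in $(z,x)$ and locally bounded, uniformly in $\omega$.
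\end{itemize}
A point $z$ is \emph{admissible} if no $h_j(z,\cdot)$ vanishes identically. It is \emph{regular} if, in addition, the hyperplanes $\Sigma_j(z)=\{x:h_j(z,x)=0\}$ with $\mathbf n_j(z)\ne0$ are pairwise distinct.
\end{definition}

Assumption~\ref{ass} holds on every compact set of admissible points, with $\rho=c\min(1,\min_j|h_j|)$. Indeed, locally in $z$, either $|\mathbf n_j|$ is bounded below or $|h_j|$ is bounded below on the support of $p$.

ReLU networks of any depth are covered. The $h_j$ are the distinct polynomials obtained from the pre-activations by freezing all earlier gates. For the hinge loss one adds the frozen outputs plus or minus one. For the absolute and quantile losses one includes the label in $x$ and adds the frozen outputs minus the label. If every unit has a bias, then varying the biases shows that almost every $z$ is regular.

Along a run we use the Jacobians
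\[
J_{k,l}=\big(\Id-\eta B(Z_{l-1},\theta_{l-1})\big)\cdots\big(\Id-\eta B(Z_k,\theta_k)\big),\qquad k\le l.
\]
For small $\eta$, each factor and its inverse have norm at most $e^{2L\eta}$. The deterministic counterparts of $Z_k$ and $J_{0,k}$ are given by
\[
\dot z_t=-\nabla R(z_t),\qquad\dot\Phi_t=-A(z_t)\Phi_t,\qquad\Phi_0=\Id.
\]
We call $D$ \emph{invariant} if $z-\eta g(z,\theta)\in D$ for all $z\in D$, all $\theta$ and all small $\eta$.

\begin{lemma}\label{lem:lln}
Let Assumption~\ref{ass} hold, and let $T,\eps>0$. Suppose that $D$ is an invariant ball containing $z_0$, or a neighborhood of $\{z_t:t\le T\}$. Then there is $c>0$ such that, for small $\eta$,
\[
\p\Big(\max_{k\eta\le T}\big(|Z_k(z_0)-z_{k\eta}|+\|J_{0,k}-\Phi_{k\eta}\|\big)>\eps\Big)\le e^{-c/\eta}.
\]
For an invariant ball, the bound is uniform in $z_0\in D$.
\end{lemma}

\begin{proof}
Up to the exit from $D$, the pair $(Z_k,J_{0,k})$ is bounded. Its increment is $\eta$ times the Lipschitz function $(-\nabla R(Z_k),-A(Z_k)J_{0,k})$, plus a martingale difference bounded by $C\eta$. The claim follows from the Azuma--Hoeffding inequality and Gronwall's lemma.
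\end{proof}

\subsection{Poisson flows}

Let the loss be piecewise smooth and let $z$ be regular. Almost every $x\in\Sigma_j(z)$ lies on no other hyperplane. For such $x$, put $I=\{i:h_i(z,x)>0\}$ and
\[
u_j=\nabla_zh_j(z,x),\qquad v_j=\nabla_zR_{I\cup\{j\}}(z,x,\omega)-\nabla_zR_I(z,x,\omega).
\]
These are the normal of the kink in parameter space and the jump of the gradient across it. Define a finite, compactly supported measure $\nu_z$ on $\R^d\times\R^d$ by
\[
\int F\,d\nu_z=\sum_{j:\,\mathbf n_j(z)\ne0}\ \int\!\!\int_{\Sigma_j(z)}F(u_j,v_j)\,\frac{p(x,\omega)}{|\mathbf n_j(z)|}\,dx\,\varpi(d\omega),
\]
where $dx$ is surface measure.

For $y=(y_1,\dots,y_m)\in\R^{dm}$ and $f\in C^2(\R^{dm})$, set
\begin{align*}
\delta_i&=g(z+\eta y_i,\theta)-g(z,\theta),\qquad\zeta_i=v\big(\one_{\{s+u\cdot y_i>0\}}-\one_{\{s>0\}}\big),\\
\cL^\eta f(z,y)&=\eta^{-1}\E_\m[f(y-\delta)-f(y)],\\
\cL f(z,y)&=-\sum_iA(z)y_i\cdot\nabla_if(y)+\int\!\!\int_\R[f(y-\zeta)-f(y)]\,ds\,\nu_z(du,dv).
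\end{align*}

\begin{lemma}\label{lem:gen}
If $z$ is regular and $(z^\eta,y^\eta)\to(z,y)$ as $\eta\to0$, then $\cL^\eta f(z^\eta,y^\eta)\to\cL f(z,y)$. Moreover,
\begin{equation}\label{eq:hess}
\nabla^2R(z)=A(z)+\int v\otimes u\,\nu_z(du,dv).
\end{equation}
Both $\cL f$ and $\nabla^2R$ are continuous when $z$ ranges over the regular points.
\end{lemma}

\begin{proof}
Let $E_j=\{|h_j(z^\eta,x)|\le S\eta\}$. Choose the constant $S$ so large that, outside $\bigcup_jE_j$, no $h_j$ changes sign between $z^\eta$ and the points $z^\eta+\eta y_i^\eta$. There $\delta_i=\eta B(z^\eta,\theta)y^\eta_i+O(\eta^2)$. Since $\m(E_j)=O(\eta)$, this region contributes the drift term of $\cL f$.

If $\mathbf n_j(z)=0$, then $\m(E_j)=0$ for small $\eta$. Distinct hyperplanes are disjoint or transversal, so $\m(E_i\cap E_j)=O(\eta^2)$ for $i\neq j$. We may therefore treat each $E_j$ separately.

On $E_j$ write $x=\bar x+t\,\mathbf n_j(z)/|\mathbf n_j(z)|^2$ with $\bar x\in\Sigma_j(z)$, and replace the variable $t$ by $s=h_j(z^\eta,x)/\eta\in[-S,S]$. Then $x\to\bar x$ and
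\[
dx=(1+o(1))\,\eta\,|\mathbf n_j(z)|^{-1}\,d\bar x\,ds,\qquad\eta^{-1}h_j(z^\eta+\eta y_i^\eta,x)\to s+u_j\cdot y_i.
\]
Hence $\delta\to\zeta$ for almost every $(\bar x,s)$, with $(u,v)=(u_j,v_j)$. Dominated convergence gives the jump term.

Taking $m=1$ and $f$ linear gives \eqref{eq:hess}. Convergence along all sequences $(z^\eta,y^\eta)$ implies continuity of the limit.
\end{proof}

Let $z_t$, $t\le T$, consist of regular points. An atom of $N$ acts on $Y$ in \eqref{eq:flow} only if $|s|\le C|Y|$. Thus $Y$ follows a linear differential equation between bounded jumps, which occur at rate at most $C|Y|$. It is constructed uniquely from one jump to the next, and it does not explode. The martingale problem for $\cL f(z_t,\cdot)$ is well posed, since locally it is a bounded jump perturbation of this differential equation; see~\cite[Sections 4.6 and 4.10]{EK}.

\begin{theorem}\label{thm:poisson}
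Let the loss be piecewise smooth, and let $z_t$, $t\le T$, be a gradient flow trajectory consisting of regular points. For $y_1,\dots,y_m\in\R^d$ put
\[
Y^\eta_k=\Big(\eta^{-1}\big(Z_k(z_0+\eta y_i)-Z_k(z_0)\big)\Big)_{i\le m}.
\]
Then $Y^\eta_{\lfloor t/\eta\rfloor}$ converges in law, in the Skorokhod space on $[0,T]$, to the solution $(Y_t(y_i))_{i\le m}$ of \eqref{eq:flow}.
\end{theorem}

\begin{proof}
Let $D$ be a compact neighborhood of the trajectory consisting of admissible points. We stop when one of the $m+1$ runs leaves $D$. Before that time, \eqref{eq:L1} gives
\[
\E\big[|Y^\eta_{k+1}-Y^\eta_k|\,\big|\,\F_k\big]\le C\eta|Y^\eta_k|.
\]
So the stopped process has bounded expected total variation and satisfies Aldous' tightness criterion. Together with Lemma~\ref{lem:lln}, this also shows that the probability of stopping before time $T$ tends to zero.

For $f\in C_c^2$, the process $f(Y^\eta_k)-\eta\sum_{l<k}\cL^\eta f(Z_l(z_0),Y^\eta_l)$ is a martingale up to the stopping time. The functions $\cL^\eta f$ and $\cL f$ are uniformly bounded and vanish for $y$ outside a fixed compact set. By Lemmas~\ref{lem:lln} and~\ref{lem:gen},
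\[
\max_{k\eta\le T}\big|\cL^\eta f(Z_k(z_0),Y^\eta_k)-\cL f(z_{k\eta},Y^\eta_k)\big|\to0
\]
in probability. Hence every limit point solves the martingale problem of \eqref{eq:flow}.
\end{proof}

\section{Synchronization and chaos via the pointwise Hessian}\label{sec:sync}

In this section Assumption~\ref{ass} holds on a closed ball $D$ with center $z^*$. We assume that $\nabla R(z^*)=0$ and that, for some $\alpha>0$,
\begin{equation}\label{eq:convex}
(\nabla R(z')-\nabla R(z))\cdot(z'-z)\ge\alpha|z'-z|^2,\qquad z,z'\in D.
\end{equation}
Until Corollary~\ref{cor:local}, we also assume that $D$ is invariant. Let $\lambda$ be the smallest eigenvalue of $A_*=A(z^*)$, and $P$ the orthogonal projection onto its eigenspace.

For times beyond $e^{c/\eta}$ in the case $\lambda<0$, we use the following condition.
\begin{enumerate}
\item[(N)] For every $v\ne0$ with $Pv=0$, the vector $PB(z^*,\theta)v$ is not $\m$-almost surely an affine function of $g(z^*,\theta)$.
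\end{enumerate}
It holds trivially if $d=1$. It allows a tangent vector to return to the expanding direction after a rare event has turned it away. For the effect of such events on products of random matrices, see~\cite{Ki}.

We begin with two lemmas on the growth of tangent vectors.

\begin{lemma}\label{lem:block}
Let $a:=-\lambda>0$. There are $r,c_1>0$ and integers $m=m(\eta)$, with $\eta m$ bounded, such that the following holds for small $\eta$. Put $q=e^{-c_1/\eta}$ and
\[
\cG=\{(z,v):z\in D,\ |z-z^*|\le r,\ |Pv|\ge|v|/2>0\}.
\]
Call a block of $m$ steps from $(z,v)$ \emph{good} if
\[
\|J_{0,m}\|\le e^{9a\eta m/8},\qquad|J_{0,m}v|\ge e^{7a\eta m/8}|v|,\qquad(Z_m(z),J_{0,m}v)\in\cG.
\]
Then, for $z\in D$ and $v\ne0$:
\begin{enumerate}
\item[(a)] $\p(|Z_m(z)-z^*|>r)\le q^2$;
\item[(b)] if $(z,v)\in\cG$, the block is good with probability at least $1-q^2$;
\item[(c)] under {\rm(N)}, the block is good with probability at least $q$ for every $(z,v)$.
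\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A_*+a\Id$ is non-negative, so $e^{-t(A_*+a\Id)}$ is a contraction which tends to $P$. Start the gradient flow at $z$. Then $\|A(z_t)-A_*\|\le Ce^{-\alpha t}|z-z^*|$, and Gronwall's lemma gives
\begin{equation}\label{eq:Phi}
\big\|e^{-at}\Phi_t-e^{-t(A_*+a\Id)}\big\|\le C_0|z-z^*|,\qquad t\ge0,\ z\in D.
\end{equation}
We also use the elementary implication
\begin{equation}\label{eq:cone}
|v'-Pv|\le\tfrac14|Pv|\quad\Longrightarrow\quad|Pv'|\ge\tfrac35|v'|\ \text{ and }\ |v'|\ge\tfrac34|Pv|.
\end{equation}

\emph{Short blocks.} Put $r=1/(16C_0)$, fix a large $T_0$, and let $m_0=\lceil T_0/\eta\rceil$. By \eqref{eq:Phi}, \eqref{eq:cone} and Lemma~\ref{lem:lln}, there is $c_0>0$ such that the following holds outside an event of probability $e^{-c_0/\eta}$. For any given $z\in D$,
\[
|Z_{m_0}(z)-z^*|\le r,\qquad\|J_{0,m_0}\|\le e^{17a\eta m_0/16}.
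\]
If $(z,v)\in\cG$, then in addition the end state lies in $\cG$ and $|J_{0,m_0}v|\ge e^{15a\eta m_0/16}|v|$. This proves (a) and (b) with $c_1=c_0/3$ and $m=Nm_0$, for every fixed integer $N\geq1$.

\emph{Turning the tangent vector.} Assume (N), and let $v$ be a unit vector with $Pv=0$. Some coordinate of $PB(z^*,\cdot)v$ is not in the span of $1$ and the coordinates of $g(z^*,\cdot)$ in $L^2(\m)$. Subtract its orthogonal projection onto this span and multiply by a small constant. This gives a function $\chi$ with
\[
|\chi|\le\tfrac12,\qquad\E_\m\chi=0,\qquad\E_\m[\chi g(z^*)]=0,\qquad\E_\m[\chi PB(z^*)v]\ne0.
\]
The tilted distribution $(1+\chi)\m$ satisfies Assumption~\ref{ass}, with a larger $L$. The point $z^*$ is still an equilibrium for it, with pointwise Hessian $A_\chi=A_*+\E_\m[\chi B(z^*)]$. Since $PA_\chi v\ne0$, we have $Pe^{-tA_\chi}v\ne0$ for some $t\le c_0/8$. If $Pv\ne0$, the same holds with $\chi=0$ and $t=0$.

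By compactness there are $\beta>0$ and finitely many pairs $(\chi,t)$ such that every unit vector $v$ satisfies
\[
|Pe^{-tA_\chi}v|\ge2\beta|e^{-tA_\chi}v|
\]
for one of them.

\emph{Return to $\cG$.} We steer an arbitrary state to $\cG$ in three stages, using Lemma~\ref{lem:lln} in each.
\begin{enumerate}
\item Given $r'>0$, wait a fixed time. With probability at least $1/2$, the run is then within $r'$ of $z^*$.
\item Choose $(\chi,t)$ for the current tangent vector and make $\lfloor t/\eta\rfloor$ steps. If $r'$ is small enough, then with tilted probability at least $1/2$ the new state satisfies $C_0|z-z^*|\le\beta/8$ and $|Pv|\ge\beta|v|$. The true probability of this event is at least $\frac12(2/3)^{t/\eta}\ge\frac12e^{-c_0/(8\eta)}$.
\item Wait until a total of $N_0m_0$ steps has been made, where $N_0$ is a large constant. By \eqref{eq:Phi} and \eqref{eq:cone}, the state is then in $\cG$ with probability at least $1/2$.
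\end{enumerate}
Now take $N\ge16N_0(2L+a)/a$. Suppose that the three stages succeed and that the remaining $N-N_0$ short blocks satisfy the bounds above. Each of the first $N_0m_0$ steps changes norms by a factor of at most $e^{2L\eta}$, so the whole block is good. The probability of this is at least $\frac1{16}e^{-c_0/(8\eta)}\ge q$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $a=-\lambda>0$. There are $K\ge1$ and a finite set $E$ of unit vectors with the following property. Let $\eta$ be small, $z\in D$ and $n\le1/q$. With probability at least $1-Cq$, there is $e\in E$ such that, for all $0\le k\le l\le n$,
\begin{equation}\label{eq:hyp}
\|J_{k,l}\|\le Ke^{a\eta(l-k)+\frac a4\eta(n-k)},\qquad|J_{0,k}e|\le Ke^{-\frac{3a}4\eta(n-k)}|J_{0,n}e|.
\end{equation}
Under {\rm(N)}, this holds for all $n$.
\end{lemma}

\begin{proof}
The matrix $J_{0,m}$ and its inverse are bounded by a constant. Hence, if $E$ is a sufficiently fine net in the unit sphere, there is an $\F_m$-measurable $e\in E$ with $|PJ_{0,m}e|\ge|J_{0,m}e|/2$. We follow the state $(Z_k(z),J_{0,k}e)$. For $j\ge1$, let $\xi_j=0$ if the block from step $jm$ to step $(j+1)m$ is good, and $\xi_j=1$ otherwise.

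Put $\eps=a/(8(2L+a))$, and let $j_n$ be the index of the last block completed by step $n$. We claim that, with probability at least $1-Cq$,
\begin{equation}\label{eq:bad}
\xi_{j_n}+\xi_{j_n-1}+\dots+\xi_{j_n-i+1}\le\eps i\qquad\text{for all }1\le i\le j_n.
\end{equation}
By Lemma~\ref{lem:block}(a) and (b), all these variables vanish outside an event of probability $(n+1)q^2$. This proves the claim for $n\le1/q$.

Assume (N). Given the past, the probability that $\xi_{j+1}=1$ is at most $q^2$ if $\xi_j=0$, and at most $1-q$ in any case. Also $\p(\xi_1=1)\le2q^2$. Consider the stationary Markov chain on $\{0,1\}$ that moves from $0$ to $1$ with probability $q^2$ and from $1$ to $0$ with probability $q$. Its mean is $q/(1+q)\ge2q^2$. Since $q^2\le1-q$, it can be coupled step by step so as to dominate $(\xi_j)$. The maximal ergodic inequality for its time reversal shows that \eqref{eq:bad} fails with probability at most $q/\eps$.

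On the event \eqref{eq:bad}, the bad blocks between steps $k$ and $n$ contain at most $\eps(n-k)$ steps. Relative to the bounds for good blocks, they cost a factor of at most
\[
e^{(2L+a)\eps\eta(n-k)}=e^{a\eta(n-k)/8}.
\]
The initial block and the incomplete blocks cost a constant factor. This gives \eqref{eq:hyp}.
\end{proof}

We can now prove the criterion.

\begin{theorem}\label{thm:main}
There are $c,C,\eta_0>0$ such that the following holds for $\eta\le\eta_0$. For all $z,z'\in D$ and $n\ge0$,
\begin{equation}\label{eq:upper}
\E|Z_n(z)-Z_n(z')|^2\le e^{-\alpha\eta n}|z-z'|^2+C\eta^2.
\end{equation}
\begin{enumerate}
\item[(i)] If $\lambda>0$, then for all $z,z'\in D$ and $n\geq0$,
\[
\E|Z_n(z)-Z_n(z')|\le Ce^{-c\eta n}|z-z'|.
\]
In particular, any two runs synchronize, even almost surely.
\item[(ii)] Let $\lambda<0$. Let $\mu$ be the uniform distribution on a ball of any radius $\varrho>0$ contained in $D$, and put $\Gamma_n=\mu\circ Z_n^{-1}$. If $\eta e^{\lambda\eta n/2}\le\varrho$ and $n\le e^{c/\eta}$, then
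\begin{equation}\label{eq:spread}
\E\sup_{w\in\R^d}\Gamma_n\big(U(w,\delta\eta)\big)\le C\big(\sqrt\delta+e^{-c/\eta}\big),\qquad0<\delta\le1.
\end{equation}
\item[(iii)] If $\lambda<0$ and {\rm(N)} holds, the restriction $n\le e^{c/\eta}$ in {\rm(ii)} can be dropped. For every $z\in D$, the set of $z'\in D$ satisfying \eqref{eq:sync} is then a Lebesgue null set.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider one step from $z\ne z'$. Put $\Delta=z'-z$ and $r=|\Delta|$. Let $z_+=z-\eta g(z,\theta)$, and let $r_+$ be the distance after the step. By \eqref{eq:convex} and \eqref{eq:L1},
\[
\E r_+^2\le(1-2\alpha\eta)r^2+C\eta^2r.
\]
The right-hand side is at most $(1-\alpha\eta)r^2+C\eta^3$, which gives \eqref{eq:upper}. Jensen's inequality also gives $\E r_+\le(1-\alpha\eta)r+C\eta^2$. Together with \eqref{eq:L1}, this yields a constant $C_1$ such that
\begin{equation}\label{eq:far}
\E r_+\le(1+C_1\eta)r\ \text{ for all }r,\qquad\E r_+\le(1-\alpha\eta/2)r\ \text{ if }r\ge C_1\eta.
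\end{equation}

\emph{Proof of (i).} We construct a function comparable to the distance whose mean contracts in every step. A weight handles the region where $A$ is not positive, and a concave term handles the kinks.

Let $W(z)=\exp(\Lambda|z-z^*|^2)$, and let $\bar W$ be its maximum on $D$. For a unit vector $e$,
\[
\E\big[W(z_+)|(\Id-\eta B(z,\theta))e|\big]=W(z)\big(1-2\Lambda\eta\nabla R(z)\cdot(z-z^*)-\eta\,e\cdot A(z)e+O(\eta^2)\big).
\]
We have $\nabla R(z)\cdot(z-z^*)\ge\alpha|z-z^*|^2$ and $e\cdot A(z)e\ge\lambda-C|z-z^*|$. So for a large constant $\Lambda$ and small $\eta$, the expectation is at most $(1-\lambda\eta/2)W(z)$.

Put $H=(8L+4)/\lambda$, $\phi(s)=1-e^{-Hs}$ and
\[
s=\frac{W(z)r}\eta,\qquad s_+=\frac{W(z_+)r_+}\eta,\qquad\tilde s=\frac{W(z_+)}\eta\big(|(\Id-\eta B(z,\theta))\Delta|+\eta Lr^2\big).
\]
Note that $\tilde s\ge(1-C\eta)s\ge s-Cr$. Hence there is a constant $r_1>0$ such that, for $r\le r_1$,
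\[
\E\tilde s\le(1-\lambda\eta/4)s,\qquad e^{-H\tilde s}\le2e^{-Hs}.
\]
By \eqref{eq:taylor}, $s_+\le\tilde s$ outside the event $\mathcal K=\{\rho(z,\theta)\le r\}$. This event has probability at most $Lr\le L\eta s$. Since $\phi\le1$, we get $\phi(s_+)\le\phi(\tilde s)+\one_{\mathcal K}e^{-H\tilde s}$. Concavity of $\phi$ now gives
\begin{equation}\label{eq:near}
\E\phi(s_+)-\phi(s)\le\Big(-\frac{\lambda H}4+2L\Big)\eta se^{-Hs}=-\eta se^{-Hs},\qquad r\le r_1.
\end{equation}

Let $V=\phi(s)+\eps r/\eta$ with $\eps=e^{-H\bar WC_1}/(2C_1)$. By \eqref{eq:far} and \eqref{eq:near}, the expected increment of $V$ is at most
\[
\begin{cases}
-re^{-H\bar WC_1}+\eps C_1r=-\eps C_1r&\text{if }r\le C_1\eta,\\
-\eps\alpha r/2&\text{if }C_1\eta<r\le r_1,\\
e^{-Hr_1/\eta}-\eps\alpha r/2&\text{if }r>r_1.
\end{cases}
\]
For small $\eta$ this is at most $-cr$ in each case. Since $\eps r/\eta\le V\le(H\bar W+\eps)r/\eta$, the mean of $V$ contracts by a factor $1-c\eta$ per step. This proves the bound in (i). The bound is summable in $n$, so the convergence is almost sure.

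\emph{Proof of (ii).} Let $a=-\lambda$ and $t_k=\eta(n-k)$. We show that most initial points lie on a short segment which is stretched to length of order $\eta\sqrt\delta$ without being cut by a kink.

For $e\in E$, let $G_e$ be the random set of $z\in D$ whose run satisfies \eqref{eq:hyp} and
\begin{equation}\label{eq:nokink}
\rho(Z_k(z),\theta_k)>2K\eta\sqrt\delta\,e^{-3at_k/4}\qquad\text{for all }k<n.
\end{equation}
Since $Z_k(z)$ is independent of $\theta_k$, condition \eqref{eq:nokink} fails with probability at most $2KL\eta\sqrt\delta\sum_{k<n}e^{-3at_k/4}\le C\sqrt\delta$. By Lemma~\ref{lem:exp} and Fubini's theorem,
\begin{equation}\label{eq:exceptional}
\E\,\mu\Big(D\setminus\bigcup_{e\in E}G_e\Big)\le C(\sqrt\delta+q).
\end{equation}

Now fix the samples and a point $z\in G_e$. Put $M(z)=|J_{0,n}e|$. Let $z'=z+he\in D$ be such that $b:=|h|M(z)\le\eta\sqrt\delta$, and write $\Delta_k=Z_k(z')-Z_k(z)$. We claim that
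\begin{equation}\label{eq:lin}
|\Delta_l-hJ_{0,l}e|\le\tfrac12be^{-3at_l/4},\qquad0\le l\le n.
\end{equation}
This is clear for $l=0$. Suppose it holds for all $k<l$. Then $|\Delta_k|\le2Kbe^{-3at_k/4}$ by \eqref{eq:hyp}. By \eqref{eq:nokink}, we may apply \eqref{eq:taylor} at each of these steps. Therefore
\begin{align*}
|\Delta_l-hJ_{0,l}e|&\le\sum_{k<l}\|J_{k+1,l}\|\,\eta L|\Delta_k|^2\\
&\le4LK^3b^2e^{-5at_l/4}\sum_{k<l}\eta e^{-a\eta(l-k)/4}\le\frac{16LK^3}a\,b^2e^{-5at_l/4}.
\end{align*}
As $b\le\eta$, this proves \eqref{eq:lin} for small $\eta$. In particular, $|\Delta_n|\ge|h|M(z)/2$.

Fix $w\in\R^d$, and let $S$ be the set of $z\in G_e$ in the support of $\mu$ with $|Z_n(z)-w|<\delta\eta$. For $z\in S$, let $I_z$ be the segment in direction $e$ with center $z$ and half-length $\eta\sqrt\delta/M(z)$. If $z+he\in S\cap I_z$, then $|\Delta_n|\le2\delta\eta$, so $|h|\le4\delta\eta/M(z)$. Thus $S$ fills at most a fraction $4\sqrt\delta$ of $I_z$.

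By \eqref{eq:hyp} with $k=0$, the half-length of $I_z$ is at most $K\eta e^{-3a\eta n/4}\le K\varrho$. On each line in direction $e$, the Besicovitch covering theorem gives a countable subfamily of these segments which covers the points of $S$ and has bounded overlap. So $S$ meets the line in a set of length at most $C\sqrt\delta\,\varrho$. Integration over the lines gives $\mu(S)\le C\sqrt\delta$, uniformly in $w$. Summing over $e\in E$ and using \eqref{eq:exceptional} proves \eqref{eq:spread}.

\emph{Proof of (iii).} The restriction on $n$ entered only through Lemma~\ref{lem:exp}, so it is not needed under (N). Suppose that the points $z'$ which synchronize with $z$ form a set of positive measure. By Lebesgue's density theorem, they fill at least half of some ball in $D$. Let $\mu$ be uniform on that ball. Then, for every $\delta>0$,
\[
\liminf_{n\to\infty}\E\,\Gamma_n\big(U(Z_n(z),\delta\eta)\big)\ge\tfrac12.
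\]
The constants in \eqref{eq:spread} do not depend on the ball, so this is a contradiction for small $\delta$ and $\eta_0$.
\end{proof}

\begin{remark}
For $\lambda<0$, the bounds \eqref{eq:upper} and \eqref{eq:spread} together show that the separation of typical runs is of exact order $\eta$ after an initial transient. The theorem does not decide the borderline case $\lambda=0$.
\end{remark}

Invariance of $D$ is only needed for statements about infinite time. In the remaining results it is no longer assumed. We write $sD$ for the ball $D$ dilated by the factor $s$ about $z^*$.

\begin{corollary}\label{cor:local}
Let $\eta$ be small and $n\le e^{c/\eta}$. If $\lambda>0$, then for $z,z'\in\frac14D$,
\[
\p\big(|Z_n(z)-Z_n(z')|>e^{-c\eta n}|z-z'|\big)\le Ce^{-c\eta n}+Ce^{-c/\eta}.
\]
If $\lambda<0$, then Theorem~\ref{thm:main}{\rm(ii)} holds for balls contained in $\frac14D$.
\end{corollary}

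\begin{proof}
Let $Q$ be a smooth convex function, radial about $z^*$, which vanishes on $\frac12D$ and satisfies $|\nabla Q|\ge2L$ outside $\frac34D$. The loss $\tilde R+Q$ satisfies our hypotheses, has the same $A_*$, and leaves $D$ invariant. Its runs agree with the original ones until they leave $\frac12D$.

By Lemma~\ref{lem:lln}, a run from $\frac14D$ stays in $\frac12D$ for $\lceil1/\eta\rceil$ steps and ends in $\frac14D$, except with probability $e^{-c'/\eta}$. So it leaves $\frac12D$ by step $n$ with probability at most $ne^{-c'/\eta}$. The claims follow from Theorem~\ref{thm:main} and Markov's inequality, after decreasing $c$.
\end{proof}

\begin{corollary}\label{cor:flow}
Let the loss be piecewise smooth, let $z^*$ be regular, and let $Y$ be the Poisson flow along $z_t\equiv z^*$. If $\lambda>0$, then $\E|Y_t(y)|\le Ce^{-ct}|y|$. If $\lambda<0$, then
\[
\sup_{t\ge0}\int_{|y|\le1}\p(|Y_t(y)|<\delta)\,dy\le C\sqrt\delta.
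\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\tilde R+Q$ with $n=\lfloor t/\eta\rfloor$. In the first case take the points $z^*$ and $z^*+\eta y$. In the second take $\mu$ uniform on $U(z^*,\eta)$ and $w=Z_n(z^*)$. Then let $\eta\to0$, using Theorem~\ref{thm:poisson} and Fatou's lemma.
\end{proof}

We turn to networks. Let $f(z,x)$ be a fully connected ReLU network with scalar output, where $z$ collects all weights and biases. Let
\[
\tilde R(z,\theta)=l(f(z,x),\theta)+\frac\gamma2|z|^2,\qquad\gamma>0,
\]
be piecewise smooth in the sense of Definition~\ref{def:ps}. Primes on $l$ denote derivatives in its first argument.

\begin{corollary}\label{cor:nets}
Let $z^*$ be an admissible critical point of $R$, near which $R$ is strongly convex.
\begin{enumerate}
\item[(i)] If there is one hidden layer and $l(\cdot,\theta)$ is convex and $C^3$, then $\lambda>0$.
\item[(ii)] If there are at least two hidden layers and $l(\cdot,\theta)$ is piecewise linear, then $\lambda<0$.
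\end{enumerate}
Hence, in the sense of Corollary~\ref{cor:local}, SGD near $z^*$ synchronizes in the first case and is chaotic in the second.
\end{corollary}

\begin{proof}
At $z^*$ we have
\begin{equation}\label{eq:crit}
\E_\m[l'\nabla f]=-\gamma z^*,\qquad A_*=\E_\m[l''\,\nabla f\otimes\nabla f]+\E_\m[l'\nabla^2f]+\gamma\Id,
\end{equation}
where the derivatives of $f$ are taken with the gates frozen.

(i) Write $f=b+\sum_ic_i(w_i\cdot\bar x)_+$ with $\bar x=(x,1)$. Admissibility gives $w_i\ne0$. Put $k_i=\E_\m[l'\one_{\{w_i\cdot\bar x>0\}}\bar x]$. The first identity in \eqref{eq:crit} gives $c_ik_i=-\gamma w_i$ and $k_i\cdot w_i=-\gamma c_i$. Thus $|c_i|=|w_i|$ and $k_i=-\gamma w_i/c_i$. For a direction $\zeta=(\dot b,(\dot c_i,\dot w_i)_i)$ we obtain
\[
\zeta\cdot A_*\zeta=\E_\m[l''(\nabla f\cdot\zeta)^2]+\gamma\dot b^2+\gamma\sum_i\Big|\dot w_i-\frac{\dot c_i}{c_i}w_i\Big|^2\ge0.
\]
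Suppose that this vanishes. Then each $\dot w_i$ is a multiple of $w_i$, so no gate changes along $z^*+t\zeta$ for small $t$. Hence the second derivative of $t\mapsto R(z^*+t\zeta)$ at zero equals $\zeta\cdot A_*\zeta=0$. Strong convexity forces $\zeta=0$.

(ii) Write the last three layers as
\[
f=W_3\big(W_2(W_1\psi+b_1)_++b_2\big)_++b_3,
\]
where $\psi$ is the input or the output of the earlier layers. Let $\Lambda$ be the diagonal matrix equal to $1$ on the coordinates $(W_1,b_1,W_2)$, to $2$ on $(b_2,W_3)$, and to $0$ on all others. Then $f(e^{s\Lambda}z,x)-b_3=e^{4s}(f(z,x)-b_3)$. Differentiating once and twice at $s=0$ gives, for $\zeta=\Lambda z^*$,
\[
\zeta\cdot\nabla^2f\,\zeta=\nabla f\cdot(4\Lambda-\Lambda^2)z^*.
\]
Since $l''=0$ almost surely, \eqref{eq:crit} yields
\[
\zeta\cdot A_*\zeta=\gamma\,z^*\cdot(2\Lambda^2-4\Lambda)z^*=-2\gamma\big(|W_1|^2+|b_1|^2+|W_2|^2\big).
\]
This is negative, because $(W_1,b_1)\ne0$ at an admissible point.
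\end{proof}

\begin{example}
Minima as in (ii) exist already at width one. Let the scalar input $x$ have a continuous, compactly supported density which is positive on $[-1,2]$. Let the label be $(1-x_+)_++\xi$. Here $\xi$ is independent of $x$, with a symmetric, continuous, compactly supported density $p_\xi$ and $p_\xi(0)>0$. Use the absolute loss and the three-layer network above with $\psi=x$.

For $W_1,b_2,W_3>0>W_2$, the network is a ramp and the parameter is regular. As coordinates take the two knots and two levels of the ramp, denoted $y\in\R^4$, together with $s=(\log W_1,\log b_2)$. The risk without weight decay depends only on $y$, and it is $C^2$ by Lemma~\ref{lem:gen}. At the true value $y^\circ$ it has a minimum, with Hessian $2p_\xi(0)\E[\nabla_yf\otimes\nabla_yf]>0$. At $y^\circ$,
\[
|z|^2=e^{2s_1}+e^{2(s_2-s_1)}+e^{2s_2}+e^{-2s_2},
\]
which has a non-degenerate minimum at some $s^\circ$. Therefore, as $\gamma\to0$, the risk $R$ has local minimizers tending to $(y^\circ,s^\circ)$. Their Hessians have diagonal blocks bounded below by $c$ and $c\gamma$, and off-diagonal blocks of order $\gamma$. So they are positive definite for small $\gamma$.
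\end{example}

Finally, we show that the SMF does not contain the information needed to decide \eqref{eq:sync}.

\begin{corollary}\label{cor:blind}
For every $k\ge2$ there are two piecewise smooth problems on $\R$ with risk $R(z)=z^2/2$ and with the same moments
\[
\E_\m[G(z_1,\theta)\cdots G(z_j,\theta)],\qquad j\le k,\quad z_1,\dots,z_j\in\R,
\]
such that the following holds for all small $\eta$. In the first problem all pairs in $[-3,3]^2$ synchronize. In the second almost no pair does.
\end{corollary}

\begin{proof}
By linear independence there is a polynomial $\chi$ with $|\chi|\le1$ on $[-1,1]$ which is orthogonal there to $1,\omega^2,\dots,\omega^k$ and has $\beta:=\frac12\int_{-1}^1\omega\chi(\omega)\,d\omega>0$. Let $\omega$ have density $(1-\chi)/2$ on $[-1,1]$ in the first problem, and $(1+\chi)/2$ in the second. Let $x$ be independent of $\omega$, with a smooth, compactly supported density $p$ such that $2\beta p(0)>1$. Put $F(z)=\E|z-x|$ and
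\[
\tilde R(z,x,\omega)=\tfrac12z^2+\omega\big(|z-x|-F(z)\big).
\]
Then $G=\omega(\operatorname{sign}(z-x)-F'(z))$ is centered. Its moments of order $j$ depend on the law of $\omega$ only through $\E\omega^j$, so they agree for $2\le j\le k$.

Since $|G|\le2$, the interval $[-3,3]$ is invariant. Since $F''=2p$, we have $A(0)=1+2\beta p(0)>0$ in the first problem and $A(0)=1-2\beta p(0)<0$ in the second. Condition (N) holds because $d=1$. The claim follows from Theorem~\ref{thm:main}(i) and (iii).
\end{proof}

\section{Coalescence in the overparameterized limit}\label{sec:wide}

A neuron is a point $z=(c,w)\in\R\times\R^2$ with output $\Psi(z,x)=c\,(w\cdot x)_+$. Let $c(\cdot)$ be a Lipschitz, $2\pi$-periodic function with $|c(\cdot)|\le1$. Let $\mu$ be the law of
\[
z(\varphi)=(c(\varphi),\cos\varphi,\sin\varphi)
\]
for uniform $\varphi$, and put $f^*(x)=\int\Psi(z,x)\,\mu(dz)$. The inputs $x_k$ are uniform on the unit circle, and the labels are $f^*(x_k)+\xi_k$. The $\xi_k$ are i.i.d., independent of the inputs, bounded and centered, with variance $\sigma^2>0$.

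For the square loss, SGD in the mean-field scaling of~\cite{GKK} reads
\begin{align*}
Z_{k+1}(z)&=Z_k(z)+\eta\big(\xi_k+r_k(x_k)\big)\nabla\Psi(Z_k(z),x_k),\qquad Z_0(z)=z,\\
r_k(x)&=f^*(x)-\int\Psi(z,x)\,\Gamma_k(dz),\qquad\Gamma_k=\mu\circ Z_k^{-1}.
\end{align*}
Let $\varphi_k(\varphi)$ be the angle of the inner weight of $Z_k(z(\varphi))$. Differences of angles are taken in $(-\pi,\pi]$.

Let $n=n(\eta)$ be such that $t:=\eta n\to\infty$ and $\eta t^4\to0$, and put $\ell=\eta^2n=\eta t$. Choose $\eps=\eps(\eta)\to0$ so slowly that $\eta t^4/\eps^6\to0$. Fix $\bar\varphi$ with $c(\bar\varphi)\ne0$ and numbers $0=y_0<y_1<\dots<y_m$. We follow the neurons $z^i_k=Z_k(z(\bar\varphi+\ell y_i))$. With $S_k=\int|z|^2\,\Gamma_k(dz)$, let $\tau$ be the first $k$ at which one of the bounds
\[
S_k\le3,\qquad\|r_k\|_\infty\le\eps^2/t,\qquad\max_i|z_k^i-z(\bar\varphi)|\le\eps
\]
fails. We first show that the interaction through the residual $r_k$ stays small.

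\begin{lemma}\label{lem:stop}
As $\eta\to0$, we have $\p(\tau\le n)\to0$.
\end{lemma}

\begin{proof}
Put $e_k=\xi_k+r_k(x_k)$. For $k<\tau$, $e_k$ is bounded. Since $|\nabla\Psi(z,x)|\le|z|$, we have $S_k\le4$ for $k\le\tau$. So the functions $r_k$, $k\le\tau$, are uniformly bounded and uniformly Lipschitz.

If a neuron is active in step $k<\tau$, its new value $(c',w')$ satisfies
\[
c'^2-|w'|^2=c^2-|w|^2+\eta^2e_k^2\big((w\cdot x_k)^2-c^2\big)\le(1-\eta^2e_k^2)(c^2-|w|^2).
\]
Inactive neurons do not move. Hence $|c|\le|w|$ for all neurons up to time $\tau$.

Let $F_k(z)=\E_x[r_k(x)\Psi(z,x)]$, where $\E_x$ averages over a uniform input. The gates of $w$ and $w'$ differ with probability at most $C|w-w'|/|w|$. Therefore $|\nabla F_k(z')-\nabla F_k(z)|\le C|z'-z|$ whenever $z=(c,w)$ has $|c|\le|w|$. The increment of a neuron at $z$ has size at most $C\eta|z|$ and conditional mean $\eta\nabla F_k(z)$. For the excess risk $\cE_k=\frac12\E_xr_k(x)^2$ and $k<\tau$, expanding the square gives
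\[
\E[\cE_{k+1}\mid\F_k]\le\cE_k-\eta\int|\nabla F_k|^2\,d\Gamma_k+C\eta^2\le\cE_k+C\eta^2.
\]
The Lipschitz bound gives $\|r_k\|_\infty^3\le C\cE_k$. Since $\cE_0=0$, the maximal inequality for the non-negative supermartingale $\cE_{k\wedge\tau}+C\eta^2(n-k\wedge\tau)$ yields
\[
\p\Big(\max_{k\le n\wedge\tau}\|r_k\|_\infty>\eps^2/t\Big)\le C\eta^2n\,\frac{t^3}{\eps^6}=C\frac{\eta t^4}{\eps^6}\to0.
\]

Before $\tau$, the increments of $S_k$ and $z^i_k$ are $O(\eta)$, and their conditional means are $O(\eta\eps^2/t+\eta^2)$. Over $n$ steps the total drift is thus $O(\eps^2+\eta t)=o(\eps)$, and the martingale parts have variance $O(\eta t)=o(\eps^2)$. Initially $S_0\le2$ and $|z_0^i-z(\bar\varphi)|=O(\ell)=o(\eps)$. Doob's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:wide}
Let $\kappa=\sigma^2c(\bar\varphi)^2/\pi$. Let $\Pi(y)$, $y\ge0$, be a compound Poisson process with rate $2/\kappa$ and exponential jumps of mean $\kappa/2$. As $\eta\to0$,
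\[
\Big(\ell^{-1}\big(\varphi_n(\bar\varphi+\ell y_i)-\varphi_n(\bar\varphi)\big)\Big)_{i\le m}\ \longrightarrow\ \big(\Pi(y_i)\big)_{i\le m}\qquad\text{in law}.
\]
\end{theorem}

\begin{proof}
Put $Y_k^i=(z_k^i-z_k^0)/\ell$, $|Y_k|=\max_i|Y^i_k|$ and $u=(0,-\sin\bar\varphi,\cos\bar\varphi)$. Let $k<\tau$, and write $z^i_k=(c^i,w^i)$. The angle from $w^0$ to $w^i$ is
\begin{equation}\label{eq:angle}
\psi_i=\ell\big(u\cdot Y^i_k+O(\eps|Y_k|)\big).
\end{equation}
We have $Y^i_{k+1}-Y^i_k=t^{-1}e_k\delta_i(x_k)$, where
\[
\delta_i(x)=\nabla\Psi(z_k^i,x)-\nabla\Psi(z_k^0,x)=(0,c^0x)\big(\one_{\{w^i\cdot x>0\}}-\one_{\{w^0\cdot x>0\}}\big)+O(\ell|Y_k|).
\]
The two gates differ on two arcs of length $|\psi_i|$. On these arcs $(0,x)=\pm u+O(\eps)$. Put
\[
Q(a,b)=\tfrac12(|a|+|b|-|a-b|).
\]
The product of the gate differences for $i$ and $j$ has mean $Q(\psi_i,\psi_j)/\pi$. We also have $\ell|Y_k|\le2\eps$ and $\ell/t^2=1/n$. Hence
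\begin{align*}
\big|\E[Y^i_{k+1}-Y^i_k\mid\F_k]\big|&\le C\eps^2|Y_k|/n,\\
\E[(Y^i_{k+1}-Y^i_k)\otimes(Y^j_{k+1}-Y^j_k)\mid\F_k]&=\frac1n\Big(\kappa\,Q(u\cdot Y^i_k,u\cdot Y^j_k)\,u\otimes u+O(\eps|Y_k|)\Big).
\end{align*}

By Doob's inequality and Gronwall's lemma, $\E\max_{k\le n\wedge\tau}|Y_k|^2\le C$. The jumps are at most $C/t\to0$. By Lemma~\ref{lem:stop} and the standard diffusion approximation argument~\cite[Section 7.4]{EK}, the processes $(u\cdot Y^i_{\lfloor sn\rfloor})_{i\le m}$, $s\in[0,1]$, are tight. Every limit point $(a^i_s)_{i\le m}$ is a continuous local martingale with
\[
a^0\equiv0,\qquad a^i_0=y_i,\qquad d\langle a^i,a^j\rangle_s=\kappa\,Q(a^i_s,a^j_s)\,ds.
\]

The gap $D^i=a^i-a^{i-1}$ satisfies $d\langle D^i\rangle_s=\kappa|D^i_s|\,ds$. By the Yamada--Watanabe theorem it is a Feller diffusion, so it is non-negative and absorbed at zero. Thus the $a^i$ remain ordered, and $\langle D^i,D^j\rangle=0$ for $i\ne j$. For $\lambda_1,\dots,\lambda_m\ge0$, It\^o's formula shows that
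\[
\exp\Big(-\sum_{i=1}^m\frac{\lambda_iD^i_s}{1+\kappa\lambda_i(1-s)/2}\Big),\qquad s\in[0,1],
\]
is a bounded martingale. Therefore
\[
\E\exp\Big(-\sum_i\lambda_iD^i_1\Big)=\prod_i\exp\Big(-(y_i-y_{i-1})\frac{\lambda_i}{1+\kappa\lambda_i/2}\Big).
\]
This is the joint Laplace transform of the increments of $\Pi$. The claim follows from \eqref{eq:angle} at $k=n$.
\end{proof}

\begin{remark}
The same proof applies to a network of $M$ neurons with equally spaced initial angles, provided that $M\ell\to\infty$ and the angles $\bar\varphi+\ell y_i$ are rounded to the grid. The initial excess risk is then $O(M^{-2})=o(\eta^2n)$, which does not affect Lemma~\ref{lem:stop}. The upper limit $n\ll\eta^{-5/4}$ comes from that lemma, and we do not claim that it is optimal.
\end{remark}

\end{document}
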